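# Geometric Noise Is Nearly Optimal for Many Overlapping Counts with Sparse Records and Independent Gap-Free Priors

Claude

*Autonomous unpublished manuscript*

## Highlights

- We extend the optimality of geometric noise from one count to $m$ counts, of which each individual affects at most $k$
- For fixed $\epsilon$, bounded additive losses, and independent slowly varying priors, the total excess loss is $O(k)$, whatever the value of $m$
- When counts have a large enough range, no single $\epsilon$-private release computed from them improves on this order

## In Brief

Geometric noise is optimal for one count, but no mechanism is optimal for all users once several counts share a privacy budget. We bound the cost of splitting the budget and adding geometric noise to each count. Under the assumptions summarized below, this cost does not grow with the number of counts.

## SUMMARY

Cho et al. (2020) proved that the truncated geometric mechanism, followed by post-processing, is optimal for one count under every prior and every loss that grows away from the truth. Here, we extend their theorem to $m$ counts, with each individual contributing to at most $k$ of them. Losses lie in $[0,1]$ and are summed over counts. The benchmark is the best $\epsilon$-differentially private mechanism that takes all the counts as input and is tailored to the user. For independent priors supported on intervals, geometric noise at level $\epsilon/k$ exceeds this benchmark by at most $200\rho k(1+1/\epsilon)$ in total, where $\rho$ is an explicit roughness constant of the priors. The bound does not involve $m$, and $\rho\le3$ for slowly varying priors. For fixed $\epsilon$, $\max\{2,\epsilon\}\le k\le m$, and sufficiently many counts of sufficiently large range, the order $k$ is the best possible for any single release of the counts. We also give a bound for correlated priors and show that the support condition cannot be dropped.

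## INTRODUCTION

Users of biomedical databases rarely stop at one question. A study designer may need patient counts for hundreds of diagnoses, and a geneticist may look up thousands of rare variants. These queries overlap, since one person can have several diagnoses or variants, and so they must share a budget under differential privacy (DP) (Dwork et al., 2006). The records are often sparse, however, with each person matching only a small fraction of the queries.

For one count, the best use of the budget is known. Ghosh et al. (2012) showed that the truncated $\alpha$-geometric mechanism ($\alpha$-TGM) is optimal for every Bayesian user with a symmetric monotone loss. Cho et al. (2020) allowed asymmetric losses whose shape depends on the true count, which also covers variant lookup. Schmutte and Yoder (2022) treated monotone decision problems.

For several counts, Brenner and Nissim (2014) proved that no mechanism is optimal for all users. They asked for an approximate form of optimality that survives composition. Cho et al. (2020) likewise left open whether many queries can be answered more effectively than by general-purpose composition.

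Here, we address both questions for sparse records. We compare independent geometric noise with every $\epsilon$-DP mechanism computed from the counts, including those with correlated, count-dependent noise designed for a particular user. For independent priors without gaps in their support and bounded additive losses, the total advantage of any such mechanism is bounded independently of the number of counts. The main theorem of Cho et al. (2020) is the case of one count, and it is also an ingredient of our proof. The new step converts the dual solution for one count into a certificate in which $k$ counts move at once.

## RESULTS

### Overview of the System

The server holds a table $x\in\{0,\ldots,n\}^m$ of counts. Adding or removing an individual changes at most $k$ entries, each by one. The server applies the $\alpha$-TGM independently to each entry, with $\alpha=\exp(-\epsilon/k)$. We call this the *split mechanism*. For each count, the user chooses a prior and a loss in $[0,1]$ and post-processes the noisy value as for a single query.

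The user's *regret* is the expected total loss after the best post-processing, minus that of the best private mechanism designed for this user. A priori, regret could be of order $m$. Formal statements and proofs are in Method Details.

### Cohort Discovery with Regret Independent of the Number of Queries

Our main result (Theorem 2) bounds the regret of the split mechanism by $200\rho k(1+1/\epsilon)$ for independent priors supported on intervals. Priors and losses may differ between counts. Table 1 lists the consequences for several families of priors. In the first two rows, for fixed $\epsilon$, joint mechanism design improves the average loss per count by only $O(k/m)$.

**Table 1. Total Regret of the Split Mechanism for Independent Priors**

| Priors, each supported on an interval | Total regret |
|---|---|
| Uniform | $\le200k(1+1/\epsilon)$ |
| Slowly varying: adjacent probabilities within a factor $e^{\epsilon/(2k)}$ | $\le600k(1+1/\epsilon)$ |
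| Log-concave (e.g., binomial), with $k\le m$ | $\le402k(1+1/\epsilon)\ln(2em/k)$ |
| Arbitrary, with smallest positive probability $\pi_{\min}$ | $\le200k(1+1/\epsilon)/\pi_{\min}$ |

### Variant Lookup for Many Variants

The same bounds hold for membership queries (Corollary 2.2). Suppose that each individual carries at most $k$ of the queried variants and that the carrier counts are independent draws from a fixed prior with full support. Then the expected number of wrong answers that any private mechanism on these counts can save over the split mechanism stays bounded as the list of variants grows.

### Correlated Counts

Theorem 3 allows any joint prior whose marginals are supported on intervals. Its bound involves the total correlation $D$ of the prior. For fixed $k$, $\epsilon$, and $\rho$, the regret per count tends to zero whenever $D=o(m)$.

### Limits on Further Improvement

Fix $\epsilon$, let $\max\{2,\epsilon\}\le k\le m$ and $n\ge4\lceil k/\epsilon\rceil$, and let $m$ be large. Then every private release of the counts has regret $\Omega(k)$ for some user with uniform priors (Theorem 4). In this range, the best worst-case regret over independent slowly varying priors is therefore $\Theta(k)$, and the split mechanism attains it. In particular, vanishing regret per count is achievable for these users exactly when $k=o(m)$.

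Some condition on the prior is necessary. For every $k\ge2$, a prior with a gap in its support can make the regret of the split mechanism linear in $m$ (Theorem 5).

## DISCUSSION

For sparse records and the users considered here, the simplest composition of single-query mechanisms is close to the best possible. The server needs no knowledge of the user, and the computation per count is that of a single query.

Our comparison is with pure DP mechanisms that see the database only through the counts. It does not cover approximate DP, mechanisms that inspect individual records, or losses that do not add over counts. We have not optimized the constants, so the bounds are numerically informative only when $m/k$ is large. We do not know whether the factor $1+1/\epsilon$, or the logarithm for log-concave priors, can be removed.

## STAR★METHODS

## METHOD DETAILS

### Review of Differential Privacy

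Write $\mathbf 1_I$ for the indicator vector of $I\subseteq\{1,\ldots,m\}$. Tables $x,x'\in\{0,\ldots,n\}^m$ are *neighbors* if $x'=x\pm\mathbf 1_I$ with $|I|\le k$. A mechanism $q(\cdot|x)$ is *private* if $q(E|x')\ge e^{-\epsilon}q(E|x)$ for all neighbors and all events $E$. Throughout, $\epsilon>0$ and $\alpha=e^{-\epsilon/k}$, so that

$$\frac1{1-\alpha}\le1+\frac k\epsilon.\qquad\text{(Equation 1)}$$

The $\alpha$-TGM adds to a count an integer $d$ drawn with probability $\frac{1-\alpha}{1+\alpha}\alpha^{|d|}$ and clamps the sum to $\{0,\ldots,n\}$. Its likelihoods have the form

$$q_{TGM}(z|x)=c_zg_z(x),\qquad g_z(x)=\alpha^{|x-z|},\qquad c_z>0.$$

Changing $k$ counts by one changes the likelihood of the split mechanism by a factor of at most $\alpha^{-k}=e^\epsilon$. The split mechanism is therefore private.

### Previous Results for One Count and for Many Counts

Call a loss $\ell:\{0,\ldots,n\}^2\to[0,1]$ *legal* if, for each $x$, the value $\ell(x,y)$ is nonincreasing in $y$ for $y\le x$ and nondecreasing for $y\ge x$. Up to an affine rescaling, these are the losses of Cho et al. (2020). The best post-processing of the $\alpha$-TGM under a prior $\pi$ has expected loss

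$$r(\pi,\ell)=\sum_z\min_y\sum_x\pi(x)q_{TGM}(z|x)\ell(x,y).$$

**Theorem 1** (Cho et al., 2020, Theorem 2; restated). *Let $\pi$ be any prior on $\{0,\ldots,n\}$ and let $\ell$ be legal. Every mechanism for one count that satisfies $q(y|x')\ge\alpha q(y|x)$ whenever $|x-x'|=1$ has expected loss at least $r(\pi,\ell)$.*

Other optimality results for one statistic cover minimax users (Gupte and Sundararajan, 2010), continuous queries (Fernandes et al., 2021), monotone decision problems (Schmutte and Yoder, 2022), and additive noise under $f$-DP (Awan and Ramasethu, 2023).

For many counts, the closest work is that of Joseph and Yu (2024), whose Count problem has our neighbor relation. They give an efficient sampler for the best mechanism in the $K$-norm family of Hardt and Talwar (2010), and they report gains over standard noise in simulations. Their optimality is within that family and does not involve priors. Hillebrand et al. (2026) study post-processing of independent geometric noise when $k=1$. Optimal composition theorems (Kairouz et al., 2017) determine the privacy of a sequence of releases, but they do not compare its utility with that of a jointly designed release.

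### Our Approach: Nearly Optimal Mechanisms for Overlapping Counts

A user has a prior $P$ on tables, with marginals $\pi_i$, and legal losses $\ell_1,\ldots,\ell_m$. Define

$$R=\sum_{i=1}^m r(\pi_i,\ell_i),\qquad \mathrm{OPT}=\min_{q\text{ private}}\ \mathbb E_{x\sim P,\ y\sim q(\cdot|x)}\sum_{i=1}^m\ell_i(x_i,y_i).$$

The split mechanism attains $R$ when each count is post-processed separately. Its regret is thus at most $R-\mathrm{OPT}$, with equality when the counts are independent.

#### Count queries for cohort discovery

*Roughness of a prior.* A prior $\pi$ is *gap-free* if its support is an interval of integers. Consider the two tilted measures $\nu(x)=\pi(x)\alpha^{x}$ and $\nu(x)=\pi(x)\alpha^{-x}$. For each, put

$$h_j=\min\Big\{\sum_{x\le j}\nu(x),\ \sum_{x>j}\nu(x)\Big\}.$$

The *roughness* of a gap-free prior is the least $\rho\ge1$ such that, for both tilts and all $j,j+1$ in the support,

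$$\frac{(1-\alpha)h_j}{\min\{\nu(j),\nu(j+1)\}}\le\rho,\qquad h_j\left|\frac1{\nu(j)}-\frac1{\nu(j+1)}\right|\le\rho.\qquad\text{(Equation 2)}$$

The first condition is an isoperimetric inequality for $\nu$. The second is a discrete form of a condition of Csörgő and Révész (1978).

*Our contribution: extending the optimality of $\alpha$-TGM to many counts.*

**Theorem 2.** *Let $m,k,n\ge1$ and $\epsilon>0$. Suppose that the counts are independent under $P$ and that the losses are legal.*

1. *If $k=1$, then $R=\mathrm{OPT}$.*
2. *If every $\pi_i$ is gap-free with roughness at most $\rho$, then*
$$0\le R-\mathrm{OPT}\le200\,\rho\,k\left(1+\frac1\epsilon\right).$$

Part 1 is a standard averaging argument. Averaging a private mechanism over all counts but the $i$th gives a mechanism for count $i$, to which Theorem 1 applies. For $k\ge2$, this argument gives only the ratio $\alpha^k$ between adjacent counts, whereas we need $\alpha$. Indeed, a mechanism may spend its whole budget on a few counts. Part 2 says that it cannot gain much on many counts at once.

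We first remove values outside the supports. Restrict the mechanism to the product of the supports, and clamp each answer to the corresponding interval. This preserves privacy and does not increase a legal loss. It also leaves $r(\pi_i,\ell_i)$ unchanged, because all TGM outputs at or beyond one end of the interval have proportional likelihoods on it. After a translation, we may therefore assume that count $i$ ranges over $\{0,\ldots,n_i\}$ and that $\pi_i$ is positive there.

The proof uses two lemmas. The first extracts a well-behaved dual solution from the linear program of Ghosh et al. (2012).

**Lemma 1.** *Let $\pi$ be positive on $\{0,\ldots,n\}$ with roughness at most $\rho$, let $\ell$ be legal, and put $K=\rho/(1-\alpha)$. There is a function $\lambda\ge0$ with $\sum_x\pi(x)\lambda(x)=r(\pi,\ell)$ and the following property. For each answer $y$ there are functions $f^+,f^-\ge0$, vanishing outside $\{0,\ldots,n-1\}$, such that*

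$$a^+(x)=\frac{f^+(x-1)}{\pi(x)},\quad b^+(x)=\frac{\alpha f^+(x)}{\pi(x)},\quad a^-(x)=\frac{f^-(x)}{\pi(x)},\quad b^-(x)=\frac{\alpha f^-(x-1)}{\pi(x)}$$

*satisfy:*

- *(a) $\lambda(x)-\ell(x,y)\le b^+(x)-a^+(x)+b^-(x)-a^-(x)$;*
- *(b) $-\ell(x,y)\le b^\pm(x)-a^\pm(x)\le\lambda(x)$;*
- *(c) $a^\pm,b^\pm\le K$, and $|a^\pm(x\pm1)-b^\pm(x)|\le\rho$ whenever $x$ and $x\pm1$ are in range.*

*Proof.* For $n=0$, take $\lambda(0)=\ell(0,0)$. Let $n\ge1$. By Theorem 1, the linear program for the best one-count mechanism has value $r=r(\pi,\ell)$. By duality, there is a vector $\mu$ with $\sum_x\mu(x)=r$ such that, for each $y$, the system

$$f^+(x-1)-\alpha f^+(x)+f^-(x)-\alpha f^-(x-1)\le\pi(x)\ell(x,y)-\mu(x),\quad 0\le x\le n,\qquad\text{(Equation 3)}$$

has a nonnegative solution. Here $f^+(j)$ is the multiplier of $q(y|j+1)\ge\alpha q(y|j)$, and $f^-(j)$ is that of $q(y|j)\ge\alpha q(y|j+1)$. Setting $\lambda=\mu/\pi$ gives (a).

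*Step 1: properties of $\mu$.* Let $d_y(x)$ be the right side of Equation 3. Adjacent values of $g_z$ are within a factor $\alpha$, so multiplying Equation 3 by $g_z(x)$ and summing gives $\langle d_y,g_z\rangle\ge0$. Since $\sum_zc_zg_z=1$, we also have

$$\sum_zc_z\min_y\langle d_y,g_z\rangle=r-\sum_x\mu(x)=0.$$

Hence each $z$ has an answer $y(z)$ with $\langle d_{y(z)},g_z\rangle=0$.

We use the second-difference identity that inverts the geometric kernel (see Gupte and Sundararajan, 2010):

$$(1-\alpha^2)\mathbf 1_{\{z\}}=(1+\alpha^2)g_z-\alpha g_{z-1}-\alpha g_{z+1},\qquad0<z<n.$$

For $z=0$ and $z=n$, the right side is $g_0-\alpha g_1$ and $g_n-\alpha g_{n-1}$, respectively. Pairing with $d_{y(z)}$ gives $d_{y(z)}(z)\le0$, and so $\mu(z)\ge0$.

Similarly, for $j<n$,

$$g_j(x)-\alpha g_{j+1}(x)=(1-\alpha^2)\alpha^{j-x}\mathbf 1\{x\le j\}.$$

Pairing with $d_{y(j+1)}$ and using $\ell\le1$ gives $\sum_{x\le j}\alpha^{-x}(\pi(x)-\mu(x))\ge0$ for all $j<n$. Summation by parts against the positive decreasing weights $\alpha^{2x}$ yields

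$$\sum_{x\le j}\alpha^x\mu(x)\le\sum_{x\le j}\alpha^x\pi(x),\qquad j<n.\qquad\text{(Equation 4)}$$

*Step 2: minimal multipliers.* Fix $y$ and choose a solution of Equation 3 that minimizes $\sum_j(f^+(j)+f^-(j))$. The values $f^+(j)$ and $f^-(j)$ cannot both be positive, since lowering both by the same small amount lowers the left side at $j$ and at $j+1$. Moreover, if $f^+(j)>0$, then Equation 3 is tight at $x=j$, since otherwise $f^+(j)$ could be lowered.

We claim that

$$-\mu(x)\le f^+(x-1)-\alpha f^+(x)\le\pi(x)\ell(x,y).\qquad\text{(Equation 5)}$$

The upper bound is immediate if $f^+(x-1)=0$. Otherwise $f^-(x-1)=0$, and it follows from Equation 3 and $\mu\ge0$. The lower bound is immediate if $f^+(x)=0$. Otherwise $f^-(x)=0$ and Equation 3 is tight at $x$, so the middle expression equals $\pi(x)\ell(x,y)-\mu(x)+\alpha f^-(x-1)\ge-\mu(x)$. This proves (b) for the plus sign.

*Step 3: size of the multipliers.* Let $\nu(x)=\pi(x)\alpha^x$, and multiply Equation 5 by $\alpha^x$. Summing the upper bound over $x>j$ gives $\alpha^{j+1}f^+(j)\le\sum_{x>j}\nu(x)$. Summing the lower bound over $x\le j$ and using Equation 4 gives $\alpha^{j+1}f^+(j)\le\sum_{x\le j}\nu(x)$. Thus $\alpha^{j+1}f^+(j)\le h_j$. Since

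$$b^+(j)=\frac{\alpha^{j+1}f^+(j)}{\nu(j)},\qquad a^+(j+1)=\frac{\alpha^{j+1}f^+(j)}{\nu(j+1)},$$

and $a^+(0)=b^+(n)=0$, Equation 2 gives (c) for the plus sign. The reflection $x\mapsto n-x$ exchanges the two signs and the two tilts, which proves the remaining claims. ∎

The second lemma is the main step. The multipliers of Lemma 1 move one count at the price $\alpha$. Our privacy constraint charges $\alpha^k$ for a move, whether it involves one count or $k$. We must therefore group the moves into sets of exactly $k$ while nearly preserving their individual weights.

We select these sets by a race between random clocks. Such races are known as order sampling (Rosén, 1997), and weighting by the reciprocal of the finishing time is familiar from priority sampling (Duffield et al., 2007). We use clocks that accelerate slightly, which absorbs the error caused by sampling without replacement.

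**Lemma 2.** *Let $k\ge2$, $\rho\ge1$, and $K=\rho/(1-\alpha)$. For $1\le i\le m$, let $\pi_i$ be positive on $\{0,\ldots,n_i\}$, and let $f_i\ge0$ vanish outside $\{0,\ldots,n_i-1\}$. Put $a_i(j)=f_i(j-1)/\pi_i(j)$ and $b_i(j)=\alpha f_i(j)/\pi_i(j)$, and assume*

$$a_i,b_i\le K,\qquad a_i-b_i\le\rho,\qquad|a_i(j+1)-b_i(j)|\le\rho\quad(j<n_i).$$

*Write $\pi(x)=\prod_i\pi_i(x_i)$. If $v\ge0$ satisfies $v(x+\mathbf 1_I)\ge\alpha^kv(x)$ whenever $|I|\le k$ and both tables are in range, then*

$$\sum_x\pi(x)v(x)\sum_{i=1}^m\big(b_i(x_i)-a_i(x_i)\big)\le(83\rho k+16K)\sum_x\pi(x)v(x).$$

*Proof.* Add $64k$ auxiliary indices with constant values $a_i=K$ and $b_i=\alpha K$. They satisfy the three assumed bounds because $(1-\alpha)K=\rho$. They are not coordinates of $x$, and $x+\mathbf 1_I$ raises only the original coordinates in $I$. Let $a(x)$ and $b(x)$ be the vectors of values over all indices, and let $A=A(x)$ and $B=B(x)$ be their sums. Note that $A\ge64kK$.

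*Step 1: the clocks.* Define $H$ by $H(0)=0$ and $H'(u)=\min\{1+4u,2\}$. Then $u\le H(u)\le u+2u^2$, with equality on the right for $u\le1/4$. The probability density $\varphi=H'e^{-H}$ has a $3$-Lipschitz logarithm.

Given rates $s_i\in[0,K]$, at least $k$ of them positive, take independent ringing times with $\Pr(T_i>t)=e^{-H(ts_i)}$. A clock of rate zero never rings. Let $I$ be the set of the first $k$ clocks to ring, let $(t_i)_{i\in I}$ be their times, and let $\tau=\max_{i\in I}t_i$. The joint density is

$$p_s(I,t)=\prod_{i\in I}s_i\varphi(t_is_i)\prod_{i\notin I}e^{-H(\tau s_i)}.$$

Write $\mathbb E_s$ for the corresponding expectation and $S=\sum_is_i$.

Let $\gamma$ be a sum of $k$ independent unit exponentials, so that $\mathbb E\gamma=k$, $\mathbb E[1/\gamma]=1/(k-1)$, and $\mathbb Ee^{\gamma/2}=2^k$. The indicator of $T_i\le t$ is stochastically dominated by a Poisson variable of mean $H(ts_i)$. These means sum to at most $tS(1+2tK)$, so

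$$\Pr(\tau\le t)\le\Pr\big(\gamma\le tS(1+2tK)\big).$$

Thus $\tau$ stochastically dominates the positive solution $\sigma$ of $\sigma S(1+2\sigma K)=\gamma$. Since $\sigma S\le\gamma$, we have $1/\sigma\le S/\gamma+2K$, and therefore

$$\mathbb E_s[1/\tau]\le\frac S{k-1}+2K.\qquad\text{(Equation 6)}$$

*Step 2: moving $k$ counts.* Suppose that $p_{b(x)}(I,t)>0$. Then $b_i>0$ for all $i\in I$, so $x'=x+\mathbf 1_I$ is in range. By the definitions of $a_i$ and $b_i$, including the auxiliary ones,

$$\pi(x')\prod_{i\in I}a_i(x')=\alpha^{-k}\pi(x)\prod_{i\in I}b_i(x).$$

Also $a_i(x')=a_i(x)$ for $i\notin I$, and $v(x')\ge\alpha^kv(x)$. It follows that

$$\pi(x')v(x')\,p_{a(x')}(I,t)\ge\pi(x)v(x)\,p_{b(x)}(I,t)\,e^{Z},$$

where

$$Z=\sum_{i\in I}\ln\frac{\varphi(t_ia_i(x'))}{\varphi(t_ib_i(x))}+\sum_{i\notin I}\big[H(\tau b_i(x))-H(\tau a_i(x))\big].$$

Divide by $\tau$, integrate over $t$, and sum over $I$ and $x$. For fixed $I$, the map $x\mapsto x'$ is injective, and all terms are nonnegative. We obtain

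$$\sum_x\pi(x)v(x)\Big(\mathbb E_{a(x)}[1/\tau]-\mathbb E_{b(x)}[e^Z/\tau]\Big)\ge0.\qquad\text{(Equation 7)}$$

*Step 3: a bound at each table.* Fix $x$ and omit it from the notation. We show that

$$\mathbb E_a[1/\tau]-\mathbb E_b[e^Z/\tau]\le\frac k{k-1}(A-B)+19\rho k+16K.\qquad\text{(Equation 8)}$$

If $B\le A/2$, then $A\le k(A-B)$, and Equation 6 suffices. Assume from now on that $B>A/2\ge32kK$.

Run the clocks at rates $b$, and let $\tau_i\ge\tau$ be the $k$th ringing time among the clocks other than $i$. Because $H(u)\ge u$, our clocks ring stochastically earlier than exponential clocks with the same rates. For exponential clocks with one deleted, the total rate of those still silent is at least $B-kK$ until the $k$th ring. Hence $\tau_i$ and $\tau$ are stochastically dominated by $\gamma/(B-kK)$. Since $B-kK\ge B/2$, we get

$$\mathbb E_b[1/\tau]\ge\frac B{k-1}-2K,\qquad\mathbb E_b\tau_i\le\frac{2k}B,\qquad\text{(Equation 9)}$$

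and

$$\Pr\Big(\tau_i>\frac1{4K}\Big)\le2^ke^{-B/(16K)}\le e^{-B/(32K)}\le\frac{12K}B.\qquad\text{(Equation 10)}$$

Next, for every index $i$ and every $t>0$,

$$e^{-H(tb_i)}\frac{H(tb_i)-H(ta_i)}t\ge b_i-a_i-4\rho ta_i-b_i\mathbf 1\Big\{t>\frac1{4K}\Big\}.\qquad\text{(Equation 11)}$$

There are three cases.

- If $a_i>b_i$, then $H'(u)\le1+4u$ shows that the left side is at least $-(a_i-b_i)(1+4ta_i)$. Now use $a_i-b_i\le\rho$.
- If $a_i\le b_i$ and $t>1/(4K)$, the left side is nonnegative and the right side is nonpositive.
- If $a_i\le b_i$ and $t\le1/(4K)$, put $u=tb_i\le1/4$. The difference quotient is at least $(b_i-a_i)(1+2u)$, and $\ln(1+2u)\ge2u-2u^2\ge u+2u^2=H(u)$. The left side is thus at least $b_i-a_i$.

Almost surely, $i\notin I$ exactly when $T_i>\tau_i$, and then $\tau=\tau_i$. The variables $T_i$ and $\tau_i$ are independent. Therefore

$$\mathbb E_b\left[\mathbf 1\{i\notin I\}\frac{H(\tau b_i)-H(\tau a_i)}\tau\right]=\mathbb E_b\left[e^{-H(\tau_ib_i)}\frac{H(\tau_ib_i)-H(\tau_ia_i)}{\tau_i}\right].$$

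By Equations 9–11 and $A<2B$, the sum of these terms over $i$ is at least

$$B-A-\frac{8\rho kA}B-12K\ge B-A-16\rho k-12K.$$

The first sum in $Z$ is at least $-3\rho k\tau$, since $\ln\varphi$ is $3$-Lipschitz and $|a_i(x')-b_i(x)|\le\rho$ for $i\in I$. Using $e^Z\ge1+Z$ and Equation 9, we conclude that

$$\mathbb E_b[e^Z/\tau]\ge\frac B{k-1}+B-A-19\rho k-14K.$$

Subtracting this from Equation 6 with $s=a$ proves Equation 8.

*Step 4: conclusion.* Equations 7 and 8 give

$$\sum_x\pi(x)v(x)\big(B(x)-A(x)\big)\le(19\rho k+16K)\sum_x\pi(x)v(x).$$

The auxiliary indices contribute $-64k(1-\alpha)K=-64\rho k$ to $B-A$. Removing them proves the lemma. ∎

*Proof of Theorem 2: near-optimality of the split mechanism.* Part 1 was shown above, so let $k\ge2$. Let $q$ be an optimal private mechanism. Apply Lemma 1 to each count, noting that $\lambda_i$ does not depend on the answer.

Fix an answer vector $y$. The function $v=q(y|\cdot)$ and the multipliers $f_i^+$ for the answers $y_i$ satisfy the hypotheses of Lemma 2, by privacy, (b), (c), and $\ell_i\le1\le\rho$. After reflecting every coordinate, the same holds for the multipliers $f_i^-$. Add the two resulting inequalities, use (a), and sum over $y$. This gives

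$$\mathbb E\sum_i\big(\lambda_i(x_i)-\ell_i(x_i,y_i)\big)\le166\rho k+32K.$$

The left side is $R-\mathrm{OPT}$. By Equation 1, the right side is at most $166\rho k+32\rho(1+k/\epsilon)\le200\rho k(1+1/\epsilon)$. ∎

*Common families of priors.* A gap-free prior is *slowly varying* if $\sqrt\alpha\le\pi(j+1)/\pi(j)\le1/\sqrt\alpha$ within its support. It is *log-concave* if these ratios are nonincreasing in $j$.

**Corollary 2.1.** *For independent gap-free priors and legal losses, the bounds in Table 1 hold.*

*Proof.* Each family is closed under reflection, so it suffices to check Equation 2 for $\nu(x)=\pi(x)\alpha^x$.

For a uniform prior, $\nu(j+1)=\alpha\nu(j)$ and $h_j\le\nu(j+1)/(1-\alpha)$, so $\rho=1$.

For a slowly varying prior, $\alpha^{3/2}\le\nu(j+1)/\nu(j)\le\alpha^{1/2}$ and $h_j\le\nu(j+1)/(1-\sqrt\alpha)$. The two expressions in Equation 2 are at most $1+\sqrt\alpha$ and $1+\sqrt\alpha+\alpha$, so $\rho\le3$.

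For any gap-free prior, $h_j\le\alpha^{j+1}$, so $\rho\le1/\pi_{\min}$. Theorem 2 now gives these three rows.

For log-concave priors, put $\delta=k/m$ and $S_i=\{j:\pi_i(j)\ge\delta\max\pi_i\}$. This set is an interval. Let $j^*$ be a mode, and let $j_0$ be the first point to the right of $S_i$. Log-concavity gives $\pi_i(j_0+d)\le\delta\pi_i(j^*+d)$ for $d\ge0$. The left tail is similar, so $\pi_i(S_i)\ge1-2\delta$.

Let $\pi_i'$ be $\pi_i$ conditioned on $S_i$. We bound its roughness. Its tilt $\nu$ is log-concave, and $\nu(j+w)\le\nu(j)/2$ for $j\in S_i$, where $w=\lceil(k/\epsilon)\ln(2/\delta)\rceil$. Put $\xi=\nu(j+1)/\nu(j)$.

- If $\xi\le1$, then $\nu$ is nonincreasing from $j$ onward. Summing in blocks of length $w$ gives $h_j\le2w\nu(j+1)$. If $\xi<1$, log-concavity also gives $h_j\le\nu(j+1)/(1-\xi)$.
- If $\xi>1$, then $\nu$ increases up to $j+1$, so at most $w$ points of $S_i$ lie there and $h_j\le w\nu(j)$. Log-concavity also gives $h_j\le\nu(j)/(1-1/\xi)$.

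In both cases, the second expression in Equation 2 is at most $1$. The first is at most $2w(1-\alpha)\le2+2\ln(2/\delta)=2\ln(2em/k)$.

Now take an optimal mechanism, and condition on the set $U=\{i:x_i\in S_i\}$ and on the counts outside $U$. The counts in $U$ are independent with priors $\pi_i'$, and the mechanism remains private in them. Applying Theorem 2, discarding the other losses, and averaging gives

$$\mathrm{OPT}\ge\sum_i\pi_i(S_i)\,r(\pi_i',\ell_i)-400k(1+1/\epsilon)\ln(2em/k).$$

Using the post-processing designed for $\pi_i'$ shows that $r(\pi_i,\ell_i)\le\pi_i(S_i)r(\pi_i',\ell_i)+2\delta$. The extra terms sum to $2k$, which gives the remaining row. ∎

#### Membership queries for variant lookup

**Corollary 2.2.** *Theorem 2 and Corollary 2.1 also hold for binary answers with losses $\ell_i(c,b)\in[0,1]$, provided that $\ell_i(0,0)\le\ell_i(0,1)$ and that $\ell_i(c,0)\ge\ell_i(c,1)$ for $c>0$.*

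*Proof.* We use the reduction of Cho et al. (2020). The loss $\ell_i'(c,y)=\ell_i(c,\mathbf 1\{y>0\})$ is legal. Thresholding turns counts into binary answers, and a binary answer can be read as the count $0$ or $1$. Both maps preserve privacy and loss, so $R$ and $\mathrm{OPT}$ are the same in the two problems. ∎

#### Correlated priors

**Theorem 3.** *Let the losses be legal. Let $P$ be any prior whose marginals are gap-free with roughness at most $\rho$, and let $D=\mathrm{KL}(P\,\|\,\pi_1\otimes\cdots\otimes\pi_m)$. Then*

$$R-\mathrm{OPT}\le6\sqrt{\rho\,(1+k/\epsilon)(\epsilon+D)\,R}.$$

Since $R\le m$, the regret per count vanishes when $k,\epsilon,\rho$ are fixed and $D=o(m)$.

*Proof of Theorem 3.* Restrict to the supports as before. Put $K=\rho/(1-\alpha)\ge1$ and $\pi=\pi_1\otimes\cdots\otimes\pi_m$. Let $q$ be an optimal mechanism, with expected loss $L\le R$, and fix $0<t\le1/(2K)$.

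For an answer vector $y$, let $v=q(y|\cdot)$, and let $a_i,b_i$ be the functions of Lemma 1 with the plus sign. Splitting a set $I$ into $\lceil|I|/k\rceil$ parts shows that $\alpha^{|I|}v(x)\le e^\epsilon v(x+\mathbf 1_I)$. The substitution $x\mapsto x+\mathbf 1_I$ then gives

$$\sum_x\pi(x)v(x)\prod_{i\in I}tb_i\prod_{i\notin I}(1-ta_i)\le e^\epsilon\sum_x\pi(x)v(x)\prod_{i\in I}ta_i\prod_{i\notin I}(1-ta_i).$$

Sum over all $I$ and $y$. The variable $F=\prod_i(1+t(b_i-a_i))$ thus has expectation at most $e^\epsilon$ when $x\sim\pi$ and $y\sim q(\cdot|x)$. The standard change of measure, which is Jensen's inequality applied to $F\pi/P$, gives $\mathbb E_P\ln F\le\epsilon+D$.

We have $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$. By (b) and (c), we also have $(b_i-a_i)^2\le\ell_i+K\lambda_i$. Since $\mathbb E_P\sum_i\lambda_i=R$, it follows that

$$\mathbb E_P\sum_i(b_i-a_i)\le\frac{\epsilon+D}t+t(L+KR)\le\frac{\epsilon+D}t+2tKR.$$

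The same bound holds for the minus sign, so (a) gives $R-L\le2(\epsilon+D)/t+4tKR$.

If $R\ge2K(\epsilon+D)$, the choice $t=\sqrt{(\epsilon+D)/(2KR)}$ is allowed and gives $R-L\le4\sqrt{2K(\epsilon+D)R}$. Otherwise $R-L\le R\le\sqrt{2K(\epsilon+D)R}$. Equation 1 completes the proof. ∎

### Sharpness of the Bounds

#### No release has regret of smaller order

**Theorem 4.** *For each $\epsilon>0$ there are $c>0$ and $m_0$ with the following property. Let $m\ge m_0$, $\max\{2,\epsilon\}\le k\le m$, and $n\ge4\lceil k/\epsilon\rceil$. Every private mechanism has regret at least $ck$ for some user with legal losses and independent priors that are uniform on an interval.*

*Proof of Theorem 4.* Put $C=160000(1+1/\epsilon)$, and first suppose that $m\ge Ck$. Let $u=\lceil k/\epsilon\rceil$, so that $e^{-2}\le\alpha^u\le e^{-1}$. Give each count the uniform prior on $\{0,\ldots,4u-1\}$. Let $\ell(x,y)$ be $1$ if $x$ and $y$ lie on opposite sides of $2u-1/2$, and $0$ otherwise.

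By symmetry, the best post-processing of a $\beta$-TGM reports the side on which its output lies. Its expected loss is

$$r_\beta=\frac1{2u}\sum_{d=1}^{2u}\frac{\beta^d}{1+\beta}.$$

Since $\alpha(1+\alpha)\le1+\alpha^2$, we have

$$\frac{\alpha^d}{1+\alpha}-\frac{\alpha^{2d}}{1+\alpha^2}\ge\frac{\alpha^d(1-\alpha^{d-1})}{1+\alpha}\ge0.$$

Keeping only the terms with $d>u$ gives $r_\alpha-r_{\alpha^2}\ge e^{-4}(1-e^{-1})/4>1/400$.

Fix a private mechanism, and let $e_i$ be the least expected loss on count $i$ attainable by post-processing it. Uniform priors have roughness $1$, so Theorem 2 gives

$$\frac1m\sum_ie_i\ge r_\alpha-\frac{200k(1+1/\epsilon)}m\ge r_\alpha-\frac1{800}.$$

Let $J$ index the $\lfloor k/2\rfloor$ largest values $e_i$. Consider the user whose loss is $\ell$ on $J$ and zero elsewhere. Releasing only the counts in $J$, each through the $\alpha^2$-TGM, is private because $\alpha^{2|J|}\ge e^{-\epsilon}$. This user's regret is therefore at least

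$$|J|\Big(r_\alpha-\frac1{800}-r_{\alpha^2}\Big)\ge\frac{|J|}{800}\ge\frac k{2400}.$$

In general, take $m_0=C\lceil\max\{2,\epsilon\}\rceil$ and apply this argument with $k'=\min\{k,\lfloor m/C\rfloor\}$ in place of $k$. The given mechanism is also private for the bound $k'$. The comparison mechanism uses only $\lfloor k'/2\rfloor$ counts, so it remains private for the bound $k$. Since $k'\ge\max\{2,\epsilon\}$ and $k'\ge k/(2C)$, we may take $c=1/(4800C)$. ∎

#### The support condition cannot be dropped

**Theorem 5.** *Let $k\ge2$, $\epsilon>0$, and $n=2$. Let the counts be independent and uniform on $\{0,2\}$, and let each loss be the indicator of a wrong membership answer. There is $c=c(k,\epsilon)>0$ such that $R-\mathrm{OPT}\ge cm$ for every $m$.*

*Proof of Theorem 5.* The $\alpha$-TGM returns the wrong endpoint with probability $\alpha^2/(1+\alpha)$ and the uninformative value $1$ with probability $\alpha(1-\alpha)/(1+\alpha)$. Hence $R=m\alpha/2$.

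For small $\eta>0$, put $p=\alpha(1-\eta)/2$ and $\omega=k\eta/(e^\epsilon-1)$, and define

$$W(0|0)=W(1|2)=1-p,\qquad W(1|0)=W(0|2)=p,\qquad W(0|1)=W(1|1)=\frac{1-\eta}2.$$

Because $\alpha(1-\alpha/2)<1/2$, adjacent values of each $W(b|\cdot)$ are within a factor $\alpha$ when $\eta$ is small enough.

Let the mechanism output $y\in\{0,1\}^m$ with probability $(1-\omega)\prod_iW(y_i|x_i)$. These outputs satisfy the privacy constraint. With the remaining probability, it outputs a failure symbol. That probability is $1-(1-\omega)(1-\eta)^{N(x)}$, where $N(x)$ is the number of counts equal to $1$. It is at least $\omega$, and it differs between neighbors by at most $k\eta=(e^\epsilon-1)\omega$. The mechanism is therefore private.

Under the prior, $N(x)=0$. Answering $0$ on failure gives an error probability of $(1-\omega)p+\omega/2$ per count. At $\eta=0$ this equals $\alpha/2$, and its derivative there is

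$$\frac12\left(\frac{k(1-\alpha)}{\alpha^{-k}-1}-\alpha\right).$$

This derivative is negative, because $\alpha^{-k}-1>k(\alpha^{-1}-1)$ for $k\ge2$. A sufficiently small $\eta$, chosen independently of $m$, proves the theorem. ∎
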